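\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tb}{\theta_{\mathsf b}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmin}{argmin}

\title{Logarithmic Regret for Nonlinear Control\\ without Identifying the Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic control of a nonlinear system with Gaussian process noise, measuring regret against a parametric class of policies. Existing logarithmic regret bounds identify the dynamics at essentially the parametric rate. We show that the drift need not be identified. Suppose that the effect of the input is known and that the cost grows quadratically away from the best policy. If the drift is an unknown $\beta$-H\"older function of $d_x$ states, the minimax regret over $N$ episodes is of order $(d_x/\beta)\log N$, although the cumulative squared error in estimating such a drift is of order $N^{d_x/(2\beta+d_x)}$. If the drift is only bounded and measurable, so that it has no uniformly consistent estimator, the minimax regret is of order $\log^2N/\log\log N$. Both rates are attained by a greedy algorithm that uses no exploratory policy and no persistency of excitation, and we prove matching lower bounds. When the effect of the input must also be learned, the extra regret is bounded by the squared error in the input Jacobian alone.
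\end{abstract}

\section{Introduction}

A controller that is tuned on hardware pays for each poor trial, and regret records the total paid over $N$ trials. For an unknown linear system this total is typically of order $\sqrt N$ \citep{simchowitz2020}. It is therefore valuable to know which problems allow \emph{fast learning}, meaning regret polylogarithmic in $N$.

\citet{wang2025} showed that fast learning is possible for nonlinear systems that are known up to a finite-dimensional parameter, provided that the optimal policy is persistently exciting. As in the linear theory, their learner estimates the model with squared error $1/n$ after $n$ episodes, and its excess cost is proportional to that error.

This argument depends on having a correct parametric model. Friction, drag and contact forces rarely come with one, and a misspecified model adds a term linear in the horizon to the known bounds \citep{lee2024}. A nonparametric model does little better. A $\beta$-H\"older function of $d_x$ variables can be estimated only with squared error $n^{-2\beta/(2\beta+d_x)}$ \citep{stone1982}, and these errors sum to $N^{d_x/(2\beta+d_x)}$. On the other hand, the controller being tuned usually has few parameters, and its actuators can often be calibrated. This raises the question: \textbf{can one learn to control quickly when the dynamics can be learned only slowly, or not at all?}

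\subsection{Contribution}

We show that one can, and we determine the optimal rates.

\begin{theorem}[Informal]
Let $x_{t+1}=h(x_t)+g(x_t,u_t)+w_t$, where $g$ is known, $h$ is unknown and $w_t$ is Gaussian. Suppose that the cost grows quadratically away from the best policy in a smooth parametric class. Then the minimax regret is
\[
\Theta\Big(\frac{d_x}{\beta}\log N\Big)\ \text{ for $\beta$-H\"older $h$},\qquad
\Theta\Big(\frac{\log^2N}{\log\log N}\Big)\ \text{ for bounded measurable $h$}.
\]
\end{theorem}

To our knowledge, these are the first polylogarithmic regret bounds for multidimensional systems whose unknown dynamics have finite smoothness or none. The ratio $d_x/\beta$ sets the exponent of the identification rate, but it enters the leading term of the regret only as a factor. Corollary~\ref{cor:act} extends the result to an estimated $g$, at a price that depends only on the error in its dependence on the input. Proposition~\ref{prop:slow} shows that this price is real: one unknown input gain can force $\sqrt N$ regret.

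The reason is that process noise makes the \emph{law} of the state very smooth, however rough the drift is. Since $g$ is known, an observed transition can be replayed with a different input. The frequency with which a different policy would visit that transition is a ratio of two smooth densities. We can thus evaluate every policy by reweighting observed transitions, without predicting the drift accurately at any new state. The work lies in doing so with negligible bias and with optimal variance in the policy gradient.

Our theorems do not contain that of \citet{wang2025}. Theirs lets the unknown parameter enter the actuation, and its burn-in is polynomial. In our H\"older bound the coefficient of $\log N$ is polynomial in the problem parameters, but our bound on the additive constant is not.

\subsection{Related Work}

\paragraph{Logarithmic Regret in Adaptive Control}
A known input matrix gives polylogarithmic regret for the linear quadratic regulator \citep{cassel2020,jedra2022}, while an uninformative optimal policy rules it out \citep{ziemann2024}. For structured linear systems, the boundary is now described by controller identifiability \citep{liu2026a,vignola2026}, and \citet{liu2026b} classifies the minimax rates of affinely parameterized LQG families. Beyond the linear quadratic case, \citet{szpruch2021} and \citet{wang2025} obtain polylogarithmic regret when optimal policies explore on their own. \citet{li2026} removes excitation for nonlinearly parameterized tracking problems, with polynomial regret. All of these models are finite-dimensional. \citet{lale2024} allow function approximation, and their fast rate requires a sufficiently smooth system and an exciting policy class.

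\paragraph{Off-Policy Evaluation}
Reusing a transition under other inputs is the idea behind post-decision states \citep{powell2007}. \citet{abbeel2006} observed that real trajectories and approximate model derivatives suffice for local policy improvement. Our forward recursion for state densities is a form of marginalized importance sampling \citep{xie2019}. The closest such method is that of \citet{huang2023}, who estimate occupancies in low-rank MDPs with known density features and finitely many actions, at sample complexity $\tilde O(\varepsilon^{-2})$. \citet{ren2022} use Gaussian noise to factor the transition kernel, assuming a learnable class of dynamics. \citet{kallus2020a} estimate gradients of stochastic policies efficiently under rate conditions on nuisance estimators. For deterministic policies with an unknown input effect, the rates are nonparametric \citep{kallus2020b}.

\paragraph{Estimation of Functionals}
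Orthogonal statistical learning gives fast rates when nuisance functions can be estimated at about the rate $n^{-1/4}$ \citep{foster2023}, and higher-order corrections weaken this requirement \citep{robins2008,mackey2018}. From \citet{lepski1999} and \citet{cai2011} we take unbiased estimation by Hermite polynomials and lower bounds built from priors with prescribed moments. The scale $\log n/\log\log n$ is familiar from Gaussian mixtures with bounded means \citep{polyanskiy2021}.

\subsection{Notation}

We write $d=d_x$, and $|\cdot|$ for Euclidean and operator norms. The standard Gaussian density and measure are both denoted by $\gamma$, and $w$ always has this law. The polynomials $H_\alpha$, $\alpha\in\mathbb N^d$, are the Hermite polynomials, orthonormal in $L^2(\gamma)$, and $|\alpha|=\sum_i\alpha_i$. The letter $C\ge1$ denotes a constant that may depend on the dimensions, $T$, $\Theta$, $x_1$ and the constants of Section~\ref{s:assume}. It never depends on the particular drift, the policy being played or the sample size.

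\section{Problem Formulation}

We use the episodic protocol of \citet{wang2025}. Each episode starts from a fixed $x_1\in\R^d$ and follows
\begin{equation}\label{eq:dyn}
x_{t+1}=h(x_t)+g(x_t,u_t)+w_t,\qquad t=1,\dots,T-1,
\end{equation}
with $T\ge3$ and independent $w_t\sim\cN(0,\sigma^2I)$. The noise level is known, and we rescale the state so that $\sigma=1$. The \emph{drift} $h$ is unknown, and the \emph{actuation} $g$ is known until Section~\ref{s:act}. Any dynamics $f(x,u)$ can be written in this form with $h(x)=f(x,0)$, so knowing $g$ amounts to knowing $D_uf$.

The policy class $\Pi=\{\pi_\theta:\theta\in\Theta\}$ consists of deterministic state feedbacks, where $\Theta\subset\R^{d_\theta}$ is a closed ball. Given known stage costs $c_t$, put
\[
g_\theta(x)=g(x,\pi_\theta(x)),\qquad c_{t,\theta}(x)=c_t(x,\pi_\theta(x)),\qquad J(\theta)=\E_{\pi_\theta}\sum_{t=1}^Tc_{t,\theta}(x_t).
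\]
In episode $i$ the learner chooses $\theta^{(i)}\in\Theta$ and observes the trajectory. Its regret is
\[
\Regret(N)=\sum_{i=1}^NJ(\theta^{(i)})-N\min_{\theta\in\Theta}J(\theta).
\]

\subsection{Evaluating a Policy by Reweighting}

Let $m_\theta=h+g_\theta$, and for $t\ge2$ let $p_{t,\theta}$ be the density of $x_t$ under $\pi_\theta$. Suppose that data are collected under a parameter $\tb$. Set $q_t=p_{t,\tb}$ and $\omega_{t,\theta}=p_{t,\theta}/q_t$, with $\omega_{1,\theta}=1$. Then
\begin{equation}\label{eq:flow}
p_{t+1,\theta}(x)=\E_{\pi_{\tb}}\big[\omega_{t,\theta}(x_t)\,\gamma(x-m_\theta(x_t))\big],\qquad
J(\theta)=c_{1,\theta}(x_1)+\sum_{t=2}^T\int c_{t,\theta}\,p_{t,\theta}.
\end{equation}
The drift appears here only at visited states, and only inside an average. A nearly unbiased estimate of $\gamma(\cdot-m_\theta(x_t))$ from one transition is therefore enough, even if it is noisy.

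\subsection{Assumptions}\label{s:assume}

Fix $B,L\ge1$ and $\lambda>0$. All functions are Borel. The actuation, policies and costs need no regularity in $x$.

\begin{assumption}[Bounded dynamics and smooth policy class]\label{a:dyn}
For all $x$ and $\theta$, $|h(x)|\le B$ and $|g_\theta(x)|\le B$. The map $\theta\mapsto g_\theta(x)$ is $C^3$, with $|D_\theta^jg_\theta(x)|\le L$ for $j=1,2,3$.
\end{assumption}

\begin{assumption}[Costs]\label{a:cost}
The maps $\theta\mapsto c_{t,\theta}(x)$ are $C^3$, with $|D^j_\theta c_{t,\theta}(x)|\le\bar c(x)$ for $0\le j\le3$. The envelope satisfies $\bar c(x)\le Le^{L|x|}$, and $\E\,\bar c(m+w)^2\le L^2$ whenever $|m|\le2B$.
\end{assumption}

Quadratic state costs are allowed. Bounded dynamics and a second moment bound on the costs are also assumed by \citet{wang2025}.

\begin{assumption}[Quadratic growth]\label{a:growth}
There is $\theta^*\in\Theta$ with $J(\theta)-J(\theta^*)\ge\lambda|\theta-\theta^*|^2$ for all $\theta\in\Theta$.
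\end{assumption}

This holds for some $\lambda$ if the minimizer is unique and has a positive definite Hessian. That is also the sufficient condition given by \citet{wang2025} for their Assumption~4. Convexity is not required, and the learner need not know $\lambda$.

We consider two classes of drifts. The class $\cH_0$ contains every Borel $h$ with $|h|\le B$. For $\beta\in(0,1]$ and $L_h>0$, the class $\cH_\beta$ contains those $h\in\cH_0$ with $|h(x)-h(x')|\le L_h|x-x'|^\beta$.

\section{Fast Learning}\label{s:fast}

The estimator uses $T+1$ batches $\cD_{\mathsf{pilot}},\cD_0,\dots,\cD_{T-1}$, each of $n$ episodes played with $\tb$. The first batch gives a crude \emph{pilot} estimate $\hat h$ with $|\hat h|\le B$, which may simply be zero. Put
\[
\hat m_\theta=\hat h+g_\theta,\qquad \nu=h-\hat h,\qquad z_t=x_{t+1}-\hat m_{\tb}(x_t).
\]
The residual $z_t$ is observed. Given $x_t$, its law is $\cN(\nu(x_t),I)$.

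\paragraph{A debiasing kernel.}
If $z\sim\cN(\nu,I)$, the mean of $\sum_{|\alpha|\le k}H_\alpha(z)H_\alpha(v)\gamma(v)$ is the Taylor polynomial of degree $k$, in $\nu$, of $\gamma(v-\nu)$. This sum suffices when $k$ is fixed. When $k$ grows with $n$, we correct it by a linear operator $S$ to control its variance. In both cases the kernel is
\begin{equation}\label{eq:kernel}
\Lambda(z,\cdot)=S\delta_z+\sum_{|\alpha|\le k}H_\alpha(z)\,(1-S)(H_\alpha\gamma),
\end{equation}
where $\delta_z$ is the point mass at $z$. We use two configurations. The tolerance $\varepsilon$ appears only in the analysis.

\begin{itemize}
\item \emph{H\"older configuration.} Take $S=0$, $k=\lceil14d/\beta\rceil$ and $\varepsilon=n^{-\beta/(20d)}$. The pilot is a histogram on cubes of side $n^{-1/(8d)}$. On each cube it is the average of $x_3-g(x_2,u_2)$ over the pilot episodes with $x_2$ in that cube, or zero if there are none. At the single point $x_1$ it is instead the average of $x_2-g(x_1,u_1)$. Its values are then projected onto the ball of radius $B$.

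\item \emph{Measurable configuration.} Take $\hat h=0$ and $\varepsilon=B$. Let $k\ge1$ be the least integer with $B^{k+1}\le n^{-2/3}\sqrt{k!}$, so that $k=O(\log n/\log\log n)$. Fix a smooth even function $\chi:\R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $\kappa$ satisfy $\int\kappa(v)e^{-i\xi\cdot v}dv=\chi(\xi)$. With $r=5\sqrt k$, set
\[
K(v)=r^d\kappa(rv)e^{-|v|^2/2},\qquad (Su)(v)=\chi(v/r)\,(K*u)(v).
\]
\end{itemize}
In both configurations,
\begin{equation}\label{eq:k}
\varepsilon^{k+1}/\sqrt{k!}\le n^{-2/3},\qquad\text{and}\qquad C^k=n^{o(1)}\ \text{ for every fixed }C.
\end{equation}

\paragraph{The cost estimate.}
Let $q_{\min}(x)=\gamma(x)e^{-2B|x|-2B^2}$, which is a lower bound on every $p_{t,\theta}$. Superscripts index episodes. Starting from $\hat\omega_{1,\theta}=1$, we imitate \eqref{eq:flow} for $t=1,\dots,T-1$:
\begin{align}
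\hat q_{t+1}(x)&=\frac1n\sum_{i\in\cD_0}\Lambda\big(z_t^i,\,x-\hat m_{\tb}(x_t^i)\big),
&\tilde q_{t+1}&=\max\{\hat q_{t+1},\,q_{\min}/2\},\notag\\
\hat p_{t+1,\theta}(x)&=\frac1n\sum_{i\in\cD_t}\hat\omega_{t,\theta}(x_t^i)\,\Lambda\big(z_t^i,\,x-\hat m_\theta(x_t^i)\big),
&\hat\omega_{t+1,\theta}&=\hat p_{t+1,\theta}/\tilde q_{t+1}.\label{eq:est}
\end{align}
The estimated cost is $\hat J(\theta)=c_{1,\theta}(x_1)+\sum_{t=2}^T\int c_{t,\theta}\,\hat p_{t,\theta}$.

\begin{algorithm}[ht]
\caption{Debiased Replay}\label{alg}
\begin{algorithmic}[1]
\Require Actuation $g$, policy class $\Pi$, bound $B$, a configuration, any $\theta_0\in\Theta$
\For{epochs $j=0,1,2,\dots$}
\State Set $n\gets2^j$ and $\tb\gets\theta_j$
\State Play $\pi_{\theta_j}$ for $(T+1)n$ episodes to collect $\cD_{\mathsf{pilot}},\cD_0,\dots,\cD_{T-1}$
\State Form $\hat J$ from \eqref{eq:est}
\State Choose $\theta_{j+1}\in\argmin_{\theta\in\Theta}\hat J(\theta)$
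\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} does not need to know $N$. Our results are statistical: as in \citet{wang2025}, we assume that the policy optimization step is solved exactly.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:dyn}--\ref{a:growth} hold, and let $N\ge3$.
\begin{enumerate}
\item[(a)] If $h\in\cH_\beta$, then Algorithm~\ref{alg} in the H\"older configuration satisfies
\[
\E[\Regret(N)]\le C_0\,\frac{d_\theta T^6L^4}{\lambda}\cdot\frac{d_x}{\beta}\,\log N+C,
\]
where $C_0$ is an absolute constant.
\item[(b)] If $h\in\cH_0$, then Algorithm~\ref{alg} in the measurable configuration satisfies
\[
\E[\Regret(N)]\le C\,\frac{\log^2N}{\log\log N}.
\]
\end{enumerate}
\end{theorem}

We outline the argument here and give it in full in Appendix~\ref{app:upper}.

\begin{proof}[Proof sketch]
By \eqref{eq:k}, the bias of the kernel is negligible, and each density estimate in \eqref{eq:est} has error $n^{-1/2+o(1)}$. Products of two errors are then negligible as well. Hence $\hat J-J$ is, to leading order, a sum of fewer than $2T$ centered sample means. Each summand integrates $\Lambda$ against a value function, which may be rough. A derivative in $\theta$ can always be placed on $\Lambda$ in place of the state argument of that function, at the cost of a factor $\sqrt k$. This gives $\E|\nabla(\hat J-J)(\theta^*)|^2\lesssim k/n$. By quadratic growth the next policy has excess cost $O(k/n)$, so each of the $O(\log N)$ epochs contributes $O(k)$.
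\end{proof}

\subsection{Unknown Actuation}\label{s:act}

Suppose now that epoch $j$ uses an estimate $\hat g_j$ in place of $g$. The estimate is fixed before the epoch starts, and it satisfies the bounds on $g$ in Assumption~\ref{a:dyn}. Define
\[
\delta_j=\sup_{x,\theta}\big|D_\theta(\hat g_{j,\theta}-g_\theta)(x)\big|.
\]
When $|D_\theta\pi_\theta|$ is bounded, $\delta_j$ is at most a constant times $\sup|D_u\hat g_j-D_ug|$. An error that depends only on the state does not contribute to it.

\begin{corollary}\label{cor:act}
Let Assumptions~\ref{a:dyn}--\ref{a:growth} hold. Run Algorithm~\ref{alg} with the estimates $\hat g_j$ and with $3B$ in place of $B$. In the measurable configuration,
\[
\E[\Regret(N)]\le C\frac{\log^2N}{\log\log N}+C\sum_{j\le\log_2N}2^j\,\E\delta_j^2 .
\]
If $h$ and all the functions $\hat g_{j,\theta}-g_\theta$ are $\beta$-H\"older with constant $L_h$, then the H\"older configuration satisfies the same bound with first term $C\log N$.
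\end{corollary}

Thus fast learning persists whenever the input Jacobian can be estimated at the parametric rate. As an example, let $g(x,u)=Gu$, with $G$ unknown in a known ball, and let the policies and their first three $\theta$-derivatives be bounded. Suppose that $x=(x^\circ,\xi)$, where $\xi$ is a reference signal driven only by the noise, and that $h$ depends only on $x^\circ$. The learner can compute $v=u_2-\E[u_2\mid x_2^\circ]$, and $\E[x_3v^\top]=G\,\E[u_2v^\top]=G\,\E[vv^\top]$. Assume that $\E[vv^\top]\succeq\mu I$ for some $\mu>0$ and every policy. Solving the empirical version of the first identity on the preceding epoch, and projecting onto the ball, gives $\E\delta_j^2=O(2^{-j})$. The regret is then polylogarithmic with both the drift and the input matrix unknown.

\section{Optimality of the Rates}

Both rates in Theorem~\ref{thm:upper} are optimal, as is the linear dependence on $d_x/\beta$. This is already so for a task with one policy parameter, smooth costs and a strongly convex $J$.

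\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For each $d_x\ge3$ there is a task $(g,\Pi,\{c_t\})$ satisfying Assumptions~\ref{a:dyn} and~\ref{a:cost} with $T=4$, $d_\theta=1$, $B=2$ and $L=7$, for which, when $N$ is sufficiently large,
\begin{align*}
\inf_{\text{learners}}\ \sup_{h\in\cH_\beta}\ \E[\Regret(N)]&\ge c\,\frac{d_x}{\beta}\log N\qquad\text{if }L_h\ge10d_x/\beta,\\
\inf_{\text{learners}}\ \sup_{h\in\cH_0}\ \E[\Regret(N)]&\ge c\,\frac{\log^2N}{\log\log N}.
\end{align*}
The suprema range only over drifts that satisfy Assumption~\ref{a:growth} with $\lambda=1/2$. The learner may be randomized and may know $N$.
\end{theorem}

The coefficient of $\log N$ in Theorem~\ref{thm:upper}(a) does not involve $L_h$. On this task, the upper and lower coefficients therefore agree up to an absolute factor.

\begin{proof}[Proof sketch]
One component of the drift takes independent random values of size at most $\varepsilon$ on cells so small that none is visited twice. The learner then sees only a Gaussian mixture. By prescribing $k$ moments of the mixing law, we plant in this mixture an oscillation of frequency about $\sqrt k$ and unknown amplitude. A second component of the drift oscillates at the same frequency. The amplitude has Fisher information $O(1)$ per episode, but it moves the optimal policy at speed $\sqrt k$. This forces regret of order $k\log N$. The construction is feasible while $(\sqrt k/\varepsilon)^k\le N^{1/4}$, which determines $k$ in each class. Appendix~\ref{app:lower} gives the details.
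\end{proof}

\section{Conclusion}

Against a parametric policy class, fast learning requires only that the effect of the input be known or quickly identifiable. The rest of the dynamics determines the factor multiplying $\log N$. That factor is of order $d_x/\beta$ for a H\"older drift and $\log N/\log\log N$ for an arbitrary bounded one. Our proofs use bounded dynamics, episodic resets and a known Gaussian noise law, and our bound on $C$ is not polynomial in the problem parameters. It remains open how the rates change for noise densities of finite smoothness, how small the additive constant can be made, and whether the same rates hold along a single trajectory.

\begin{thebibliography}{99}\small

\bibitem[Abbeel et~al.(2006)]{abbeel2006}
P.~Abbeel, M.~Quigley, and A.~Y. Ng. Using inaccurate models in reinforcement learning. In \emph{ICML}, 2006.

\bibitem[Cai and Low(2011)]{cai2011}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39(2), 2011.

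\bibitem[Cassel et~al.(2020)]{cassel2020}
A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. In \emph{ICML}, 2020.

\bibitem[Foster and Syrgkanis(2023)]{foster2023}
D.~J. Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{Annals of Statistics}, 51(3), 2023.

\bibitem[Gill and Levit(1995)]{gill1995}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[Huang et~al.(2023)]{huang2023}
A.~Huang, J.~Chen, and N.~Jiang. Reinforcement learning in low-rank MDPs with density features. In \emph{ICML}, 2023. arXiv:2302.02252.

\bibitem[Janson(1997)]{janson1997}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Jedra and Proutiere(2022)]{jedra2022}
Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. In \emph{AISTATS}, 2022.

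\bibitem[Kallus and Uehara(2020a)]{kallus2020a}
N.~Kallus and M.~Uehara. Statistically efficient off-policy policy gradients. In \emph{ICML}, 2020.

\bibitem[Kallus and Uehara(2020b)]{kallus2020b}
N.~Kallus and M.~Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. In \emph{NeurIPS}, 2020. arXiv:2006.03900.

\bibitem[Lale et~al.(2024)]{lale2024}
S.~Lale, P.~I. Renn, K.~Azizzadenesheli, B.~Hassibi, M.~Gharib, and A.~Anandkumar. FALCON: Fourier adaptive learning and control for disturbance rejection under extreme turbulence. \emph{npj Robotics}, 2(1), 2024.

\bibitem[Lee et~al.(2024)]{lee2024}
B.~D. Lee, A.~Rantzer, and N.~Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. In \emph{L4DC}, 2024.

\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

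\bibitem[Li(2026)]{li2026}
H.~Li. Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182, 2026.

\bibitem[Liu(2026a)]{liu2026a}
Z.~Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.

\bibitem[Liu(2026b)]{liu2026b}
Z.~Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.

\bibitem[Mackey et~al.(2018)]{mackey2018}
L.~Mackey, V.~Syrgkanis, and I.~Zadik. Orthogonal machine learning: power and limitations. In \emph{ICML}, 2018.

\bibitem[Polyanskiy and Wu(2021)]{polyanskiy2021}
Y.~Polyanskiy and Y.~Wu. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943, 2021.

\bibitem[Powell(2007)]{powell2007}
W.~B. Powell. \emph{Approximate Dynamic Programming}. Wiley, 2007.

\bibitem[Ren et~al.(2022)]{ren2022}
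T.~Ren, T.~Zhang, C.~Szepesv\'ari, and B.~Dai. A free lunch from the noise: provable and practical exploration for representation learning. In \emph{UAI}, 2022.

\bibitem[Robins et~al.(2008)]{robins2008}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS, 2008.

\bibitem[Simchowitz and Foster(2020)]{simchowitz2020}
M.~Simchowitz and D.~J. Foster. Naive exploration is optimal for online LQR. In \emph{ICML}, 2020.

\bibitem[Stone(1982)]{stone1982}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10(4), 1982.

\bibitem[Szpruch et~al.(2021)]{szpruch2021}
L.~Szpruch, T.~Treetanthiploet, and Y.~Zhang. Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models. arXiv:2112.10264, 2021.

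\bibitem[Vignola et~al.(2026)]{vignola2026}
L.~Vignola, M.~Zeilinger, and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

\bibitem[Wang et~al.(2025)]{wang2025}
J.~Wang, B.~D. Lee, I.~Ziemann, and N.~Matni. Logarithmic regret for nonlinear control. arXiv:2501.10261, 2025.

\bibitem[Xie et~al.(2019)]{xie2019}
T.~Xie, Y.~Ma, and Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. In \emph{NeurIPS}, 2019.

\bibitem[Ziemann and Sandberg(2024)]{ziemann2024}
I.~Ziemann and H.~Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. \emph{IEEE Transactions on Automatic Control}, 2024.

\end{thebibliography}

\appendix

\section{Slow Learning}

Some knowledge of the actuation is needed for fast learning. The argument below is the standard one \citep{simchowitz2020,ziemann2024}, written in our model.

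\begin{proposition}\label{prop:slow}
Let $x_{t+1}=a+bu_t+w_t$ be scalar, with unknown $a\in[0,1]$ and $b\in[1,2]$. Take $T=3$, $\pi_\theta\equiv\theta\in[-1,1]$, $c_1=u^2$, $c_2=x$ and $c_3=0$. Every learner has $\E[\Regret(N)]\ge\sqrt N/32$ for some $(a,b)$.
\end{proposition}

\begin{proof}
The excess cost of $\theta$ is $(\theta+b/2)^2$. Let $\delta=N^{-1/4}$, and compare the systems $(0,1)$ and $(\delta/2,1+\delta)$, with expected regrets $R$ and $R'$. Their transition means differ by $\delta(\theta+1/2)$. The relative entropy of the first data law with respect to the second is therefore $\delta^2R$. We may assume that $R\le\sqrt N/2$. Pinsker's inequality then bounds the total variation distance by $1/2$. The two excess costs of any $\theta$ sum to at least $\delta^2/8$, so $R+R'\ge N\delta^2/16=\sqrt N/16$.
\end{proof}

\section{Proofs for Fast Learning}\label{app:upper}

\subsection{Results for the Kernel}

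We measure a signed density $u$ relative to the Gaussian, by $\|u\|_{(s)}=\|u/\gamma\|_{L^s(\gamma)}$. Exponents $s$ are at least two, and constants may depend on them. In this subsection $D^j$ is any partial derivative of order $j$ in $v$. We use the standard identities
\begin{equation}\label{eq:hermite}
\frac{\gamma(v-\nu)}{\gamma(v)}=\sum_\alpha\frac{\nu^\alpha}{\sqrt{\alpha!}}H_\alpha(v),\qquad
\sum_{|\alpha|=l}\frac{\nu^{2\alpha}}{\alpha!}=\frac{|\nu|^{2l}}{l!},\qquad
\partial_i(H_\alpha\gamma)=-\sqrt{\alpha_i+1}\,H_{\alpha+e_i}\gamma .
\end{equation}
The first gives $\E H_\alpha(z)=\nu^\alpha/\sqrt{\alpha!}$ for $z\sim\cN(\nu,I)$. Gaussian hypercontractivity \citep[Chapter~5]{janson1997} states that $\|P\|_{L^s(\gamma)}\le(s-1)^{l/2}\|P\|_{L^2(\gamma)}$ for every polynomial $P$ of degree at most $l$. With \eqref{eq:hermite}, it gives
\begin{equation}\label{eq:hyper}
\|D^j(P\gamma)\|_{(s)}\le C^{l+1}\|P\|_{L^2(\gamma)},\qquad j\le3 .
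\end{equation}
A change of variables and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:shift}
\|u(\cdot-m)\|_{(s)}\le C\|u\|_{(2s)},\qquad|m|\le2B .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $z\sim\cN(\nu,I)$ with $|\nu|\le2B$. In either configuration:
\begin{enumerate}
\item[(a)] $\E\|D^j\Lambda(z,\cdot)\|_{(s)}^s\le C^k$ for $j\le3$;
\item[(b)] $\|D^j(\E\Lambda(z,\cdot)-\gamma(\cdot-\nu))\|_{(s)}\le C^k|\nu|^{k+1}/\sqrt{k!}$ for $j\le3$;
\item[(c)] $\E\big(\int|D^j\Lambda(z,v)|e^{a|v|}dv\big)^2\le Ck^j$ for $j\in\{0,1\}$ and $a>0$, where $C$ may depend on $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the measurable configuration, let $u$ be a finite signed measure. Then $Su$ is supported in $\{|v|\le2r\}$, where $1/\gamma\le Ce^{50k}$, and $|D^jSu|\le Cr^{d+j}\|u\|_{\mathsf{TV}}$. Hence
\begin{equation}\label{eq:S}
\|D^jSu\|_{(s)}\le C^k\|u\|_{\mathsf{TV}} .
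\end{equation}
This also holds when $S=0$. If $u$ is a density, then $\|u\|_{\mathsf{TV}}\le\|u\|_{(2)}$.

(a) The sum in \eqref{eq:kernel} has at most $(k+1)^d$ terms. By Cauchy--Schwarz and hypercontractivity, $\E|H_\alpha(z)|^s\le C\|H_\alpha\|^s_{L^{2s}(\gamma)}\le C^k$. Now apply \eqref{eq:hyper} and \eqref{eq:S}.

(b) Let $R=\sum_{|\alpha|>k}\nu^\alpha H_\alpha\gamma/\sqrt{\alpha!}$. Taking expectations in \eqref{eq:kernel},
\[
\E\Lambda(z,\cdot)=S\gamma(\cdot-\nu)+(1-S)\big(\gamma(\cdot-\nu)-R\big)=\gamma(\cdot-\nu)-(1-S)R .
\]
By \eqref{eq:hermite} and \eqref{eq:hyper},
\[
\|D^jR\|_{(s)}\le\sum_{l>k}\frac{C^{l+1}|\nu|^l}{\sqrt{l!}}\le\frac{C^{k+2}|\nu|^{k+1}}{\sqrt{k!}}\sum_{i\ge0}\frac{(2BC)^i}{\sqrt{i!}} .
\]
The last series converges. The term $SR$ is handled by \eqref{eq:S}.

(c) In the H\"older configuration $k$ is a constant, so the claim follows from (a) and Cauchy--Schwarz. Consider the measurable configuration. Since $\kappa$ is a Schwartz function and $K$ has a Gaussian factor,
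\[
\int|D^jS\delta_z|\,e^{a|v|}dv\le Cr^je^{a|z|}.
\]
The second moment of the right side is at most $Ck^j$.

It remains to bound the sum in \eqref{eq:kernel}. Let $u=H_\alpha\gamma$ with $|\alpha|\le k$, and let $\mathcal F$ denote the Fourier transform. Since $(\xi^2/2)^\alpha/\alpha!\le e^{|\xi|^2/2}$, with the square taken coordinatewise,
\[
|\mathcal Fu(\xi)|=|\xi^\alpha|\,e^{-|\xi|^2/2}/\sqrt{\alpha!}\le2^{k/2}e^{-|\xi|^2/4}.
\]
Also $\mathcal FK(\xi)=\E\chi((\xi-w)/r)$, so
\[
0\le1-\mathcal FK(\xi)\le\mathbf 1\{|\xi|>r/2\}+\Prob(|w|>r/2).
\]
Fourier inversion now gives $\sup|D^j(u-K*u)|\le C2^{k/2}e^{-r^2/20}$ for $j\le1$. Write
\[
(1-S)u=\chi(\cdot/r)(u-K*u)+(1-\chi(\cdot/r))u .
\]
The first term is supported in $\{|v|\le2r\}$, and the second in $\{|v|\ge r\}$. For the second, Cauchy--Schwarz and \eqref{eq:hermite} give $\int_{|v|\ge r}|D^ju|e^{a|v|}dv\le C\sqrt{k}\,e^{-r^2/5}$. Together these bounds yield
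\[
\int|D^j(1-S)u|\,e^{a|v|}dv\le C2^{k/2}e^{-r^2/25}=C2^{k/2}e^{-k}.
\]
Finally, $\E H_\alpha(z)^2\le C\|H_\alpha\|^2_{L^4(\gamma)}\le C3^k$. The sum in \eqref{eq:kernel} thus contributes a second moment of at most $C(k+1)^{2d}6^ke^{-2k}$. This is bounded, because $6<e^2$.
\end{proof}

Call the pilot \emph{good} if $|\nu(x_1)|\le\varepsilon$ and $\gamma\{x:|\nu(x)|>\varepsilon\}\le n^{-2/3}$. In the measurable configuration it is always good.

\begin{lemma}\label{lem:pilot}
If $h\in\cH_\beta$, the histogram pilot is good with probability at least $1-Cn^{-2}$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large. The complement of the ball of radius $2\sqrt{\log n}$ has $\gamma$-mass at most $C/n$. At most $n^{1/8+o(1)}$ cubes meet this ball, and on them $\gamma\le n^{o(1)}q_2$. Those with $q_2$-mass below $n^{-7/8}$ therefore have total $\gamma$-mass at most $n^{-3/4+o(1)}$.

Consider the other cubes meeting the ball. By Chernoff's bound, each receives at least $n^{1/8}/2$ samples, except with probability $\exp(-n^{1/8}/8)$. Given the points $x_2^i$, the average noise in such a cube is Gaussian with covariance at most $2n^{-1/8}I$. By a union bound, with probability at least $1-Cn^{-2}$ all these averages have norm at most $n^{-1/18}$, as does the average noise at $x_1$. On these cubes and at $x_1$,
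\[
|\nu|\le L_h\big(\sqrt d\,n^{-1/(8d)}\big)^\beta+n^{-1/18}\le\varepsilon .
\]
Projection onto the ball of radius $B$ cannot increase the error.
\end{proof}

\subsection{Results for the Cost Estimate}

In this subsection we condition on $\tb$ and on a good pilot, and we do not use Assumption~\ref{a:growth}. We often omit the subscript $\theta$. Define value functions by
\[
V_T=c_T,\qquad W_t(x)=\E\,V_{t+1}(m_\theta(x)+w),\qquad V_t=c_t+W_t .
\]
Since $|m_\theta|\le2B$, induction on $t$ gives, for $j\le3$,
\begin{equation}\label{eq:env}
p_t\ge q_{\min},\qquad |D_\theta^jp_t|\le Ce^{C|x|}\gamma,\qquad
|D_\theta^j\omega_t|+|D_\theta^jV_t|+|D_\theta^jW_t|\le Ce^{C|x|}.
\end{equation}
For fixed data, $\hat p_t$ and $\hat\omega_t$ obey the same upper bounds with a data-dependent constant. This justifies all differentiation under the integral sign below.

For a random function $F_\theta(x)$ that is $C^3$ in $\theta$, write $F=O_*(a_n)$ if, for all $s\ge2$, $\eta>0$ and $j\le3$,
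\[
\sup_\theta\Big(\E\int|D_\theta^jF_\theta|^s\,d\gamma\Big)^{1/s}\le C_{s,\eta}\,a_nn^\eta .
\]
This includes functions of $x$ alone or of $\theta$ alone. By the Leibniz rule and H\"older's inequality, $O_*(a_n)\,O_*(a_n')=O_*(a_na_n')$, with no independence needed. A function whose $\theta$-derivatives of order at most three are bounded by $Ce^{C|x|}$ is $O_*(1)$. So is $C^k$, by \eqref{eq:k}.

For a weight function $\omega$, define the exact, mean and empirical updates
\begin{align*}
M_t[\omega]&=\E\big[\omega(x_t)\,\gamma(\cdot-m_\theta(x_t))\big],\\
\bar M_t[\omega]&=\E\big[\omega(x_t)\,\Lambda(z_t,\cdot-\hat m_\theta(x_t))\big],\\
\hat M_t[\omega]&=\frac1n\sum_{i\in\cD_t}\omega(x_t^i)\,\Lambda(z_t^i,\cdot-\hat m_\theta(x_t^i)).
\end{align*}
The expectations are over a fresh episode under $\tb$, with $\omega$ held fixed. Thus $p_{t+1}=M_t[\omega_t]$ and $\hat p_{t+1}=\hat M_t[\hat\omega_t]$.

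\begin{lemma}\label{lem:step}
Let $\omega=O_*(a_n)$ be independent of $\cD_t$. If $t=1$, let $\omega=1$ and $a_n=1$. Then
\[
\frac{M_t[\omega]}\gamma=O_*(a_n),\qquad
\frac{(\bar M_t-M_t)[\omega]}\gamma=O_*(a_nn^{-2/3}),\qquad
\frac{(\hat M_t-\bar M_t)[\omega]}\gamma=O_*(a_nn^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $u$ be a function that does not depend on $\theta$. A $\theta$-derivative of order at most three of $\omega(x_t)u(\cdot-\hat m_\theta(x_t))$ is a sum of boundedly many terms. Each is a bounded factor times $\omega'(x_t)(D^ju)(\cdot-\hat m_\theta(x_t))$, where $j\le3$ and $\omega'$ is a $\theta$-derivative of $\omega$ of order at most three. The shift by $\hat m_\theta(x_t)$ is harmless by \eqref{eq:shift}. For $t\ge2$ we have $q_t/\gamma=O_*(1)$, so moments under $q_t$ are bounded by higher moments under $\gamma$.

For the first claim, take $u=\gamma(\cdot-\nu(x_t))$ and apply Minkowski's inequality.

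For the second, take $u=\E[\Lambda(z_t,\cdot)\mid x_t]-\gamma(\cdot-\nu(x_t))$. By Lemma~\ref{lem:kernel}(b) and \eqref{eq:k},
\[
\|D^ju\|_{(2s)}\le C^k\big(n^{-2/3}+\mathbf 1\{|\nu(x_t)|>\varepsilon\}\big).
\]
The indicator vanishes when $t=1$. When $t\ge2$, H\"older's inequality gives
\[
\int|\omega'|\,\mathbf 1\{|\nu|>\varepsilon\}\,q_t\le\|\omega'q_t/\gamma\|_{L^{s'}(\gamma)}\;n^{-\frac23(1-1/s')}
\]
for arbitrarily large $s'$. Minkowski's inequality again proves the claim.

For the third, condition on $\omega$. At each output point, apply the Marcinkiewicz--Zygmund inequality $\E|\frac1n\sum_i(X_i-\E X_i)|^s\le Cn^{-s/2}\E|X_1|^s$ for i.i.d.\ variables. Then integrate over that point. By Lemma~\ref{lem:kernel}(a), the $s$th moment of each term is at most $n^{-s/2}C^k\,\E|\omega'(x_t)|^s$.
\end{proof}

The next result is the main step of the proof. Let $\Delta=\hat J-J$.

\begin{proposition}\label{prop:main}
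Conditionally on $\tb$ and a good pilot:
\begin{enumerate}
\item[(i)] $\Delta=O_*(n^{-1/2})$;
\item[(ii)] $n\,\E|\nabla\Delta(\theta)|^2\le Ck$ for every $\theta\in\Theta$;
\item[(iii)] in the H\"older configuration, $n\,\E|\nabla\Delta(\theta)|^2\le50\,d_\theta(k+1)T^5L^4+C(|\theta-\tb|+\varepsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the denominators.} Apply Lemma~\ref{lem:step} to the batch $\cD_0$ with weight one, and evaluate at $\theta=\tb$. With $b_t=\hat q_t-\E\hat q_t$, this gives
\[
b_t=\gamma\,O_*(n^{-1/2}),\qquad \hat q_t-q_t=b_t+\gamma\,O_*(n^{-2/3}).
\]
Since $q_t\ge q_{\min}$, we have $|\tilde q_t-q_t|\le|\hat q_t-q_t|$. Clipping occurs only where $q_t-\hat q_t\ge q_t/2$, so
\[
|\tilde q_t-\hat q_t|\le2(\hat q_t-q_t)^2/q_t=\gamma\,O_*(n^{-1}).
\]
Also $\gamma/\tilde q_t\le2\gamma/q_{\min}=O_*(1)$. None of these functions depends on $\theta$.

\emph{Step 2: propagation of errors.} Let $\rho_t=\hat p_t-p_t$. For $t\ge2$ and $t\ge1$ respectively,
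\begin{align}
\tilde q_t(\hat\omega_t-\omega_t)&=\rho_t-\omega_t(\tilde q_t-q_t),\label{eq:ratio}\\
\rho_{t+1}&=M_t[\hat\omega_t-\omega_t]+(\hat M_t-\bar M_t)[\omega_t]+(\hat M_t-\bar M_t)[\hat\omega_t-\omega_t]+(\bar M_t-M_t)[\hat\omega_t].\label{eq:rec}
\end{align}
The weight $\hat\omega_t$ depends only on $\cD_0,\dots,\cD_{t-1}$, so Lemma~\ref{lem:step} applies to every term of \eqref{eq:rec}. Starting from $\hat\omega_1=\omega_1=1$, induction gives
\[
\rho_t=\gamma\,O_*(n^{-1/2}),\qquad \hat\omega_t-\omega_t=O_*(n^{-1/2}).
\]
Since $\Delta=\sum_{t\ge2}\int c_t\rho_t$, this proves (i).

\emph{Step 3: linearization.} The last two terms of \eqref{eq:rec} are $\gamma\,O_*(n^{-2/3})$. By \eqref{eq:ratio} and Step~1, for $t\ge2$,
\[
q_t(\hat\omega_t-\omega_t)=\rho_t-\omega_t(\tilde q_t-q_t)-(\tilde q_t-q_t)(\hat\omega_t-\omega_t)=\rho_t-\omega_tb_t+\gamma\,O_*(n^{-2/3}).
\]
Moreover $\int V_{t+1}M_t[\omega]=\int W_t\,\omega\,q_t$ for $t\ge2$. Integrating \eqref{eq:rec} against $V_{t+1}$ therefore gives
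\[
\int V_{t+1}\rho_{t+1}-\int W_t\rho_t=\int V_{t+1}(\hat M_t-\bar M_t)[\omega_t]-\int\omega_tW_tb_t+O_*(n^{-2/3}),
\]
where we set $\rho_1=b_1=0$. The left sides, summed over $t=1,\dots,T-1$, equal $\Delta$. The two integrals on the right are centered averages of $n$ independent copies of, respectively,
\begin{align*}
Y_t&=\omega_{t,\theta}(x_t)\int V_{t+1,\theta}(x)\,\Lambda\big(z_t,x-\hat m_\theta(x_t)\big)\,dx,\\
Y_t'&=\int\omega_{t,\theta}(x)W_{t,\theta}(x)\,\Lambda\big(z_{t-1},x-\hat m_{\tb}(x_{t-1})\big)\,dx .
\end{align*}
Let $\partial$ denote the derivative in one coordinate of $\theta$. By Minkowski's inequality,
\begin{equation}\label{eq:lin}
\sqrt{n\,\E(\partial\Delta)^2}\le\sum_{t=1}^{T-1}\sqrt{\E(\partial Y_t)^2}+\sum_{t=2}^{T-1}\sqrt{\E(\partial Y_t')^2}+Cn^{-1/10}.
\end{equation}
In $\partial Y_t$ and $\partial Y_t'$, the kernel is differentiated at most once, and all other factors are controlled by \eqref{eq:env} and Assumption~\ref{a:dyn}. By Lemma~\ref{lem:kernel}(c), each second moment in \eqref{eq:lin} is at most $Ck$. This proves (ii).

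\emph{Step 4: the leading constant.} Now let $S=0$. The score in $\theta$ of any segment of a trajectory is a martingale sum of terms $w_t\cdot\partial g_\theta(x_t)$, so its second moment is at most $TL^2$. The function $\partial\log p_t$ is a conditional expectation of such a score. The likelihood ratio formula, Cauchy--Schwarz and Assumption~\ref{a:cost} therefore give, for $|m|\le2B$,
\begin{equation}\label{eq:explicit}
\begin{gathered}
\int\frac{(\partial p_t)^2}{p_t}\le TL^2,\qquad |W_t|\le TL,\qquad |\partial W_t|\le2T^{3/2}L^2,\\
\|V_t(m+\cdot)\|_{L^2(\gamma)}\le TL,\qquad\|(\partial V_t)(m+\cdot)\|_{L^2(\gamma)}\le2T^{3/2}L^2.
\end{gathered}
\end{equation}

Suppose that $F(m+\cdot)$ has Hermite coefficients $F_\alpha$. Then
\[
\int F(x)\Lambda(z,x-m)\,dx=\sum_{|\alpha|\le k}F_\alpha H_\alpha(z),
\]
and this polynomial has $L^2(\gamma)$ norm at most $\|F(m+\cdot)\|_{L^2(\gamma)}$. By \eqref{eq:hermite}, its derivative in $m$ along a vector $y$ is $\sum_{|\alpha|\le k}H_\alpha(z)\sum_iy_i\sqrt{\alpha_i+1}\,F_{\alpha+e_i}$. The norm of that derivative is at most $|y|\sqrt{k+1}\,\|F(m+\cdot)\|_{L^2(\gamma)}$. Further, every polynomial $P$ of degree at most $k$ satisfies, for $|\nu|\le2B$,
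\begin{equation}\label{eq:transfer}
\E_{z\sim\cN(\nu,I)}P(z)^2\le\|P\|_{L^2(\gamma)}^2+\|P\|_{L^4(\gamma)}^2\sqrt{e^{|\nu|^2}-1}\le(1+C|\nu|)\|P\|^2_{L^2(\gamma)} .
\end{equation}
Since the pilot is good, Cauchy--Schwarz gives $\E|\nu(x_t)|^2\le\varepsilon^2+Cn^{-1/3}\le C\varepsilon^2$.

Given $x_t$, the variable $\partial Y_t$ is a polynomial of degree at most $k$ in $z_t$. By the preceding bounds, its $L^2(\gamma)$ norm is at most
\[
TL\,|\partial\omega_t(x_t)|+A\,\omega_t(x_t),\qquad A=2T^{3/2}L^2+\sqrt{k+1}\,TL^2 .
\]
For $t\ge2$, \eqref{eq:env} and \eqref{eq:transfer} then give
\[
\E(\partial Y_t)^2\le\int\frac{(TL|\partial p_t|+Ap_t)^2}{q_t}+C\varepsilon .
\]
For $t=1$ the bound is $A^2+C\varepsilon$.

Similarly, given $x_{t-1}$, the variable $\partial Y_t'$ is a polynomial in $z_{t-1}$. Its squared norm is at most $\int F^2\,\gamma(\cdot-\hat m_{\tb}(x_{t-1}))$, with $F=\partial(\omega_tW_t)$. By \eqref{eq:env}, replacing $\hat m_{\tb}$ by $m_{\tb}$ changes this integral by at most $C|\nu(x_{t-1})|$. Averaging over $x_{t-1}$ and using \eqref{eq:transfer},
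\[
\E(\partial Y_t')^2\le\int F^2q_t+C\varepsilon=\int\frac{(\partial(p_tW_t))^2}{q_t}+C\varepsilon .
\]

By \eqref{eq:env}, replacing the denominator $q_t=p_{t,\tb}$ by $p_{t,\theta}$ changes either integral by at most $C|\theta-\tb|$. Put $\iota=|\theta-\tb|+\varepsilon$. Then \eqref{eq:explicit} yields
\[
\E(\partial Y_t)^2\le16(k+1)T^3L^4+C\iota,\qquad \E(\partial Y_t')^2\le9T^3L^4+C\iota .
\]
Since $n^{-1/5}\le\varepsilon$, the right side of \eqref{eq:lin} is at most $7\sqrt{k+1}\,T^{5/2}L^2+C\sqrt\iota$. Square this, apply Young's inequality, and sum over the $d_\theta$ coordinates to obtain (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Consider epoch $j$, with $n=2^j$, and let $\Xi=\sup_\Theta|\nabla^2\Delta|$. Fix $s>\max\{d_\theta,8\}$. The Sobolev embedding on the ball $\Theta$ gives
\[
\Xi^s\le C\int_\Theta\big(|\nabla^2\Delta|^s+|\nabla^3\Delta|^s\big).
\]
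By Proposition~\ref{prop:main}(i) with $\eta=1/4$, Markov's inequality and Lemma~\ref{lem:pilot}, the following holds with probability at least $1-Cn^{-2}$: the pilot is good and $\Xi\le\lambda$.

Let $\Gamma_{j+1}=J(\theta_{j+1})-J(\theta^*)$. Since $\theta_{j+1}$ minimizes $\hat J$, on this event Taylor's theorem and Assumption~\ref{a:growth} give
\begin{equation}\label{eq:basic}
\Gamma_{j+1}\le\Delta(\theta^*)-\Delta(\theta_{j+1})
\le|\nabla\Delta(\theta^*)|\,|\theta_{j+1}-\theta^*|+\frac\lambda2|\theta_{j+1}-\theta^*|^2
\le|\nabla\Delta(\theta^*)|\sqrt{\frac{\Gamma_{j+1}}\lambda}+\frac{\Gamma_{j+1}}2 .
\end{equation}
Hence $\Gamma_{j+1}\le4|\nabla\Delta(\theta^*)|^2/\lambda$ on this event. Since $J$ is bounded,
\begin{equation}\label{eq:gap}
\E\Gamma_{j+1}\le\frac4\lambda\,\E\big[|\nabla\Delta(\theta^*)|^2\,\mathbf 1\{\text{good pilot}\}\big]+C4^{-j}.
\end{equation}
Epoch $0$ contributes at most $C$ to the regret. At most $\log_2N$ further epochs begin within $N$ episodes, and epoch $j+1$ contributes at most $(T+1)2^{j+1}\,\E\Gamma_{j+1}$.

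For part (b), Proposition~\ref{prop:main}(ii) and \eqref{eq:gap} bound each contribution by $Ck\le C\log N/\log\log N$. Summing over the epochs proves the claim.

For part (a), the same two bounds give $\E\Gamma_j\le C2^{-j}$. Assumption~\ref{a:growth} then gives $\E|\theta_j-\theta^*|\le C2^{-j/2}$. Insert this in Proposition~\ref{prop:main}(iii) and use \eqref{eq:gap} again. Epoch $j+1$ contributes at most
\[
\frac{400\,d_\theta(k+1)(T+1)T^5L^4}{\lambda}+C\,2^{-j\beta/(20d)} .
\]
The last term is summable in $j$, and $k+1\le16d/\beta$. This proves (a). \qed

\subsection{Proof of Corollary~\ref{cor:act}}

Condition on everything that is fixed before epoch $j$. Consider the surrogate system with actuation $\hat g_j$ and drift
\[
\tilde h=h+g_{\theta_j}-\hat g_{j,\theta_j}.
\]
We have $|\tilde h|\le3B$, and in the H\"older case $\tilde h$ has H\"older constant at most $2L_h$. Assumption~\ref{a:cost} holds with $3B$ in place of $B$ after enlarging $L$. Under $\pi_{\theta_j}$, the surrogate and the true system generate the same law of trajectories. Let $\tilde J$ be the cost of the surrogate. Lemma~\ref{lem:pilot} and Proposition~\ref{prop:main}(i)--(ii) then apply to $\tilde\Delta=\hat J-\tilde J$.

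The closed-loop means of the two systems differ by
\[
\tilde m_\theta-m_\theta=(\hat g_{j,\theta}-g_\theta)-(\hat g_{j,\theta_j}-g_{\theta_j}).
\]
This difference and its first $\theta$-derivative are at most $C\delta_j$. The value functions satisfy
\[
\tilde V_t-V_t=\big(\gamma*(\tilde V_{t+1}-V_{t+1})\big)(\tilde m_\theta)+(\gamma*V_{t+1})(\tilde m_\theta)-(\gamma*V_{t+1})(m_\theta).
\]
By \eqref{eq:env}, the map $(\theta,m)\mapsto(\gamma*V_{t+1,\theta})(m)$ has bounded first and second derivatives on bounded sets. Convolution with $\gamma$ also bounds the spatial gradient of a function by its supremum. Backward induction thus gives $|\tilde V_t-V_t|+|\nabla_\theta(\tilde V_t-V_t)|\le C\delta_j$. In particular, $\sup_\Theta|\nabla(\tilde J-J)|\le C\delta_j$.

It follows that \eqref{eq:basic} holds with $|\nabla\tilde\Delta(\theta^*)|+C\delta_j$ in place of $|\nabla\Delta(\theta^*)|$, whenever $\sup_\Theta|\nabla^2\tilde\Delta|\le\lambda$. As before, epoch $j+1$ contributes at most $Ck+C2^j\,\E\delta_j^2$ to the regret. Summing over the epochs completes the proof. \qed

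\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $c$ denotes positive absolute constants, and $k$, $r$ and $\varepsilon$ are chosen afresh.

We use the van Trees inequality \citep{gill1995} in the following form. Let $a$ have the squared-cosine prior on an interval of half-width $a_0$. Suppose that the data come from a regular model whose Fisher information about $a$ is at most $I$. Then, for every $C^1$ function $\vartheta$ and every estimator $\hat\vartheta$,
\begin{equation}\label{eq:vt}
\E(\hat\vartheta-\vartheta(a))^2\ge\frac{(\E\vartheta'(a))^2}{I+\pi^2/a_0^2}.
\end{equation}

\paragraph{The task.}
Let $d'=d-2$, and write $x=(\xi,y,y')\in\R^{d'}\times\R\times\R$. Take $x_1=0$, $T=4$, and
\[
g(x,u)=(0,u,0),\qquad\pi_\theta\equiv\theta\in[-1,1],\qquad c_1=u^2,\quad c_2=c_3=0,\quad c_4=y'.
\]
Assumptions~\ref{a:dyn} and~\ref{a:cost} hold with $B=2$, $L=7$ and $\bar c=2+|y'|$. We use drifts of the form
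\[
h(x)=(0,\ b(\xi),\ \sin(ry)),\qquad|b|\le1,\quad r\ge1 .
\]
For these drifts,
\begin{equation}\label{eq:J}
J(\theta)=\theta^2+e^{-r^2/2}\,\E_{\xi\sim\gamma}\sin\big(r\theta+rb(\xi)\big).
\end{equation}
Since $r^2e^{-r^2/2}\le2/e$, we have $1\le J''\le3$. So Assumption~\ref{a:growth} holds with $\lambda=1/2$.

We reveal $r$ to the learner. An episode then carries information about $b$ only through the pairs $(\xi_t,\,y_{t+1}-u_t)$, $t=1,2,3$, because the remaining coordinates can be simulated from them. The second entry of each pair is $b(\xi_t)$ plus standard Gaussian noise. Also $\xi_1=0$, and $\xi_2,\xi_3$ are independent standard Gaussian vectors. The law of these pairs does not depend on the learner's choices.

\paragraph{A basic logarithmic bound.}
Take $r=1$ and $b\equiv a\in[1/2,1]$. The minimizer $\vartheta(a)$ of \eqref{eq:J} solves $2\vartheta+e^{-1/2}\cos(\vartheta+a)=0$. Hence $|\vartheta|\le0.31$ and
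\[
\vartheta'(a)=e^{-1/2}\sin(\vartheta+a)/J''(\vartheta)\ge c .
\]
Each episode has Fisher information $3$. Summing \eqref{eq:vt} over the episodes gives a lower bound of $c\log N$ in both classes.

\paragraph{Planting an oscillation in a Gaussian mixture.}
Fix an integer $k\ge6400$ and $\varepsilon\in(0,1]$, and set $r=\sqrt k/80\ge1$. Assume that
\begin{equation}\label{eq:feasible}
(\sqrt k/\varepsilon)^k\le N^{1/4}.
\end{equation}
Let $U$ be the uniform law on $[-\varepsilon,\varepsilon]$. Let $\zeta$ be the polynomial of degree at most $k$ such that
\[
\int P\zeta\,dU=\ell(P):=e^{-r^2/2}\big(\operatorname{Re}P(ir)-P(0)\big)
\]
for all real polynomials $P$ of degree at most $k$. Then $\zeta$ is even and $\int\zeta\,dU=0$. In terms of the Legendre polynomials $P_l$,
\[
\zeta(m)=\sum_{l\le k}(2l+1)\,\ell\big(P_l(\cdot/\varepsilon)\big)\,P_l(m/\varepsilon).
\]
We have $|P_l|\le1$ on $[-1,1]$, and Laplace's integral formula gives $|P_l(iy)|\le(3y)^l$ for $y\ge1$. Therefore, on $[-\varepsilon,\varepsilon]$,
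\[
|\zeta|\le2(k+1)^2(3r/\varepsilon)^k\le(24r/\varepsilon)^k\le N^{1/4}.
\]
So $\mu_a=(1+a\zeta)U$ is a symmetric probability law for $|a|\le a_0:=N^{-1/4}/2$.

If $m\sim\mu_a$, the density of $m+w$ is affine in $a$. Its derivative in $a$ is $F\gamma$, where $F$ has Hermite coefficients $F_j=\int m^j\zeta\,dU/\sqrt{j!}$. The function $\cos(rv)$ has Hermite coefficients $f_j=e^{-r^2/2}\operatorname{Re}(ir)^j/\sqrt{j!}$. By construction, $F_0=0$ and $F_j=f_j$ for $1\le j\le k$. For $j>k$,
\[
\max\{|F_j|,|f_j|\}\le\frac{(24r)^j}{\sqrt{j!}}\le\Big(\frac{576\,e\,r^2}{j}\Big)^{j/2}\le2^{-j}.
\]
Also
\[
\sum_{j\ge1}f_j^2=\operatorname{Var}\cos(rw)=\tfrac12(1-e^{-r^2})^2\in[0.19,\,0.5],
\]
so $\|F\|_{L^2(\gamma)}\le1$. By symmetry, the density of $m+w$ is $\gamma(v)\,\E[e^{-m^2/2}\cosh(mv)]$, which is at least $e^{-1/2}\gamma(v)$. The Fisher information of $m+w$ about $a$ is thus at most $e^{1/2}\le2$.

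\paragraph{A random drift.}
Partition $\R^{d'}$ into cubes $Q$ of side $\delta=N^{-4/d'}$, with a vertex at the origin. Let
\[
\psi(\xi)=\min\big\{1,\ 8d\cdot\operatorname{dist}(\xi,\text{cube boundaries})/\delta\big\}.
\]
Then $\psi(0)=0$. Each coordinate of $\xi\sim\gamma$ lies within $\delta/(8d)$ of $\delta\mathbb Z$ with probability at most $1/(2d)$, so $\gamma\{\psi=1\}\ge1/2$. Draw $a$ from the squared-cosine prior on $[-a_0,a_0]$. Given $a$, draw independent $m_Q\sim\mu_a$, and set $b=m_Q\psi$ on each cube $Q$.

Averaging \eqref{eq:J} over the $m_Q$ and using symmetry gives
\[
\bar J_a(\theta)=\theta^2+\tau(a)\sin(r\theta),\qquad\tau(a)=\E\cos\big(r(\psi(\xi)m+w)\big),
\]
where $\xi\sim\gamma$, $m\sim\mu_a$ and $w$ are independent. By \eqref{eq:hermite},
\[
\tau'(a)=\sum_{j\ge1}f_jF_j\,\E\psi(\xi)^j\ge\frac12\sum_{j=1}^kf_j^2-\sum_{j>k}4^{-j}\ge\frac1{11}.
\]
The minimizer $\vartheta(a)$ of $\bar J_a$ solves $2\vartheta+r\tau(a)\cos(r\vartheta)=0$. Since $|\tau|\le e^{-r^2/2}$, we have $|r\vartheta|\le1/e$ and $1\le\bar J_a''\le3$. Hence
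\begin{equation}\label{eq:speed}
\vartheta'(a)=-\frac{r\,\tau'(a)\cos(r\vartheta)}{\bar J_a''(\vartheta)}\le-\frac r{40}.
\end{equation}

\paragraph{Reduction to estimating $a$.}
By \eqref{eq:J}, $\sup_\theta|J-\bar J_a|\le|Z|$, where $Z$ is $\int e^{irb}\,d\gamma$ minus its conditional mean given $a$. This is a sum of independent centered contributions from the cubes, so
\[
\E|Z|^2\le\sum_Q\gamma(Q)^2\le\delta^{d'}=N^{-4}.
\]
The regret, averaged over the random drift, is therefore at least
\[
\frac12\sum_{i=1}^N\E\big(\theta^{(i)}-\vartheta(a)\big)^2-\frac2N .
\]

The pairs with $t=1$ are uninformative, because $b(0)=0$. The other $2N$ points $\xi_t$ fall in distinct cubes, except with probability at most $2N^2\delta^{d'}=2N^{-2}$. Consider the \emph{resampled} model, in which each of these observations is $(\xi,\,\psi(\xi)m+w)$ with a fresh $m\sim\mu_a$. The joint law of $a$ and the data is within total variation distance $2N^{-2}$ of its law in the resampled model. Passing to that model changes the displayed sum by at most $4/N$.

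A resampled observation can be generated from $m+w$ without knowing $a$: draw $\xi$, multiply by $\psi(\xi)$, and add independent Gaussian noise of variance $1-\psi(\xi)^2$. So each resampled episode has Fisher information at most $4$. By \eqref{eq:vt} and \eqref{eq:speed}, the averaged regret is at least
\begin{equation}\label{eq:klog}
\frac12\sum_{i=1}^N\frac{(r/40)^2}{4i+4\pi^2\sqrt N}-\frac6N\ \ge\ c\,k\log N
\end{equation}
for large $N$. Some drift in the support of the prior has at least this expected regret.

\paragraph{Choosing $k$ and $\varepsilon$.}
For $\cH_0$, take $\varepsilon=1$ and $k=\lfloor\log N/(2\log\log N)\rfloor$. For large $N$ we have $k\ge6400$, and \eqref{eq:feasible} holds. Then \eqref{eq:klog} gives the bound $c\log^2N/\log\log N$.

For $\cH_\beta$, take $\varepsilon=\delta^\beta$ and $k=\lfloor d'/(17\beta)\rfloor$. If $k<6400$, then $d/\beta$ is bounded by an absolute constant, and the basic logarithmic bound suffices. Otherwise $k\ge c\,d/\beta$, and
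\[
(\sqrt k/\varepsilon)^k\le k^{k/2}N^{4/17}\le N^{1/4}
\]
for large $N$, which is \eqref{eq:feasible}.

It remains to check that $h\in\cH_\beta$. The function $b$ is bounded by $\varepsilon$. It is $8d\varepsilon/\delta$-Lipschitz, since it vanishes on the cube boundaries. Thus
\[
|b(\xi)-b(\xi')|\le8d\,\varepsilon\min\{1,|\xi-\xi'|/\delta\}\le8d\,|\xi-\xi'|^\beta .
\]
The function $\sin(ry)$ is $\beta$-H\"older with constant $2r\le2d/\beta$. Hence $h\in\cH_\beta$ whenever $L_h\ge10d/\beta$, and \eqref{eq:klog} gives the bound $c(d/\beta)\log N$. \qed

\end{document}
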